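# Partial Optimality in Cubic Correlation Clustering for All Orders of Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial optimality conditions for correlation clustering are applied repeatedly: nodes certified to belong together are contracted, and the conditions are tested again. The outcome depends on the order of the joins. We show that the best order is NP-hard to find, even approximately. Nevertheless, one deterministic polynomial-time algorithm fixes every variable that is fixed by any order of edge joins, subset joins and cuts whose conditions hold strictly. This holds for the cubic problem on general graphs and appears to be new also for linear objective functions. The algorithm rests on two join conditions defined by flows, and on one residual instance that bounds the cuts of all partially contracted instances at once.

## 1 Introduction

We consider the following problem, in the form studied by Stein et al. (2025).

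**Definition 1.** Let $G=(V,E)$ be a graph, $T$ a set of 3-cliques of $G$, and $c\colon E\cup T\to\mathbb Q$. *Cubic correlation clustering* asks for a partition $\Pi$ of $V$ into connected clusters that minimizes
$$\sum_{R\in\Pi}\ \sum_{e\in E\cup T:\ e\subseteq R}c_e .$$

A partial optimality condition fixes some of the variables $x_{pq}$, which indicate whether the ends of an edge $pq$ share a cluster. If a condition certifies a join, the nodes concerned are contracted. Contraction can enable further joins, because parallel costs add up or cancel. It can also disable joins, because a set that witnesses a condition can no longer separate the contracted nodes. Stein et al. (2025) note that the fraction of fixed variables depends on the order, and suggest looking for heuristics to choose one.

In this article, we ask whether an order needs to be chosen at all: *can one efficiently fix all variables that are fixed by at least one order?* We make three contributions.

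- Firstly, we answer this question affirmatively for cuts, edge joins and subset joins (Theorem 4). These include all conditions found to be effective by Stein et al. (2025).
- Secondly, we establish two join conditions that are strictly stronger than these edge and subset conditions (Proposition 8).
- Thirdly, we show that the same cannot be achieved by choosing an order, unless P = NP. It is NP-hard to distinguish instances in which some order fixes almost all variables from instances in which every order fixes almost none (Theorem 5).

The positive result has two limitations. It does not cover the three join conditions of Stein et al. (2025) that are specific to triangles. Also, the degree of the polynomial is large if subsets of unbounded size may be joined.

## 2 Related Work

For linear objective functions, Alush and Goldberger (2012) and Lange et al. (2018, 2019) establish cut and join conditions. Stein et al. (2023, 2025) transfer these to cubic objective functions and search for joinable subsets heuristically. For weighted cluster editing, Böcker et al. (2011) introduce the almost clique rule, a subset condition that tolerates repulsive edges inside the subset.

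Closest to our algorithm is that of Schulz et al. (2022), who apply the almost clique rule in polynomial time. Their algorithm finds a joinable subset of the instance at hand. Ours must account for subsets of exponentially many other instances, including subsets whose witnesses have been destroyed by earlier joins.

Ehrig et al. (2013) study reduction rules whose outcome is independent of the order. Figiel et al. (2022) exploit dependence on the order heuristically, by undoing reductions. For Markov random fields, Shekhovtsov (2014) computes the maximum persistency within a class of improving maps. We are not aware of an earlier algorithm for correlation clustering that dominates all orders of a system of conditions whose best order is NP-hard to find.

We reuse several known ideas. Packings of cycles with one repulsive edge give the lower bounds of Lange et al. (2018). Subtracting such a packing yields lower bounds on cuts (Lange et al., 2019, Lemma 4), and our Lemma 10 develops this observation. Our subset condition sums one cut per node, like the isolating cuts of Dahlhaus et al. (1994). Taking a maximum instead of a sum of flows in (1) is familiar from network coding (Ahlswede et al., 2000).

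## 3 Preliminaries

We call the elements of $E\cup T$ *terms* and let $w=-c$. A term $e$ is *attractive* if $w_e>0$ and *repulsive* if $w_e<0$. Its *capacity* is $|w_e|$. As terms are cliques, splitting a cluster into its connected components changes neither the objective nor any variable. Thus, we may optimize over all partitions of $V$.

A set $U$ *cuts* $e$ if $e$ meets both $U$ and its complement. For node sets $U$ and $X$ with $|X|\ge2$, let

- $d(U)$ be the total capacity of the attractive terms cut by $U$;
- $\rho(X)$ be that of the repulsive terms contained in $X$;
- $\lambda(X)$ be the minimum, over $\emptyset\ne U\subsetneq X$, of that of the attractive terms contained in $X$ and cut by $U$.

We write $X+v$ and $X-v$ for adding and removing an element, and $[\cdot]$ for the truth value of a statement.

Let $P$ be a partition of $V$, whose sets we call *classes*. The *image* of a node set is the set of classes it meets. A term is *internal* if its image is a single class, and *external* otherwise. The contracted instance $w/P$ has the classes as its nodes. In it, the weight of a set of two or three classes is the total weight of the terms with that image.

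**Definition 2.** We consider the following conditions.

- **(S)** For a set $U$: $d(U)=0$.
- **(C)** For an edge or triple $S$: there is a set $U$ such that the repulsive terms contained in $S$ and cut by $U$ have capacity greater than $d(U)$.
- **(J1)** For an edge $ij$: there is a set $U$ cutting $ij$ such that $w_{ij}$ exceeds the capacity of the terms cut by $U$, not counting the attractive terms that contain both $i$ and $j$.
- **(J2)** For a set $X$: $\lambda(X)>\rho(X)+d(X)$.

In Stein et al. (2025), (S) is Proposition 10. Conditions (C) and (J1) are the strict forms of Propositions 11–12 and 14. For $\rho(X)=0$, condition (J2) is the strict form of Corollaries 19 and 22. For $T=\emptyset$, it is the strict almost clique rule.

**Definition 3.** A *schedule* maintains a partition $P$, initially into singletons, and a coarser partition into *parts*, initially $\{V\}$. Each step selects a part $K$ and considers the terms of $w/P$ contained in $K$. In this instance, it either splits $K$ along a set satisfying (S), or contracts a set satisfying (J1) or (J2).

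The schedule fixes $x_{pq}=1$ if $p$ and $q$ enter the same class. It fixes an edge or triple as not contained in one cluster if it meets two parts, or if its image satisfies (C) at any time.

**Theorem 4.** *A deterministic polynomial-time algorithm computes a partition $Q$ of $V$ with the following properties.*

*(a) In every optimal partition, each class of $Q$ lies within a cluster.*

*(b) At any time of any schedule, $P$ refines $Q$, and each part is a union of classes of $Q$ that satisfies (S) in $w/Q$. If an edge or triple satisfies (C) at that time, its image has at least two classes and satisfies (C) in $w/Q$.*

Thus, contracting $Q$ and then testing (S) and (C) once, by minimum cuts, fixes everything that any schedule fixes.

Strictness is necessary here. For $w_{12}=w_{13}=1$ and $w_{23}=-2$, the weak form of (J1) joins either $12$ or $13$, but no optimal solution joins both. For generic costs, equality in (C), (J1) or (J2) occurs only if both sides vanish.

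**Theorem 5.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances in which some schedule fixes at least $(1-\varepsilon)|E|$ edge variables from instances in which every schedule fixes at most $|E|^\varepsilon$.*

*This holds for $T=\emptyset$. It holds whether or not (J2) requires $\rho(X)=0$, whether or not equality is admitted, and whether or not the triangle conditions of Stein et al. (2025, Propositions 15–16 and Corollary 20) are admitted.*

**Remark 6.** We omit the general subgraph condition of Stein et al. (2025, Proposition 18), which does not hold as stated. Let $c_{ijk}=-4$, $c_{ij}=0$, $c_{ik}=c_{jk}=1$, $c_{iz}=-3$ and $c_{jz}=3$. Its hypotheses hold for $V_H=\{i,j,k\}$ and the edge $ij$. Yet the optimum is $-3$, whereas joining $i$ and $j$ costs at least $-2$. The special cases implemented in that article are not affected.

## 4 Partial Optimality Conditions

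In this section, we replace the cuts in (J1) and (J2) by flows.

A *path* is a sequence $v_0,e_1,v_1,\dots,e_k,v_k$ with $k\ge1$, distinct nodes, and $v_{l-1},v_l\in e_l$. A *cycle* is defined likewise, with $k\ge2$ and $v_k=v_0$. A repulsive term is *active* if it lies within a connected component of the hypergraph of attractive terms. A path or cycle is *admissible* if all its steps use attractive terms, except for at most one step, which uses an active repulsive term.

A *packing* assigns non-negative amounts to paths or cycles such that the load of each term, counted with multiplicity, is at most its capacity. Its *value* is the total amount. By the max-flow min-cut theorem, any two nodes of $X$ are linked by a packing of value $\lambda(X)$ on the attractive terms contained in $X$. Consequently, these terms can route any demands between nodes of $X$ that total at most $\lambda(X)$. We use this to *close* packings of paths into packings of cycles.

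**Definition 7.** For $x\in X$, an *$x$-ear* of $X$ is an admissible path from $x$ to $X-x$ that has no inner node in $X$ and uses no attractive term containing both $x$ and another node of $X$. Let

- $\mu(ij)$ be the maximum value of a packing of $i$-ears of $\{i,j\}$;
- $\nu_x(X)$ be the maximum value of a packing of $x$-ears of $X$ whose first term is attractive;
- $\tau(X)$ be the capacity of the attractive triples with exactly two nodes in $X$.

Moreover, let
$$\beta(X)=\rho(X)+\tau(X)+\sum_{x\in X}\nu_x(X).$$
The set $X$ is *certified* if one of the following holds:

- **(F1)** $X=\{i,j\}$ and $w_{ij}>\mu(ij)$.
- **(F2)** $\lambda(X)>\beta(X)$.

For a given $X$, both conditions are decidable in polynomial time. Indeed, take two copies of the attractive terms, let the active repulsive terms lead from the first copy to the second, and let the two copies of a term share its capacity. Then $\mu$ and $\nu_x$ are values of linear flow programs, since deleting closed subwalks turns the resulting walks into ears.

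**Proposition 8.** *In every optimal partition, a certified set lies within a cluster.*

*Proof.* Let $\Pi$ be a partition that splits the certified set $X$. Call a term *intact* if it lies within a cluster of $\Pi$.

Let $x\in X$ have the cluster $C_x$. Consider the $x$-ears that use intact attractive terms with at most one node in $X$, and one repulsive term leading from $C_x$ to $V\setminus C_x$. Under (F2), we require this term to lead from $C_x\setminus X$. Under (F1), we consider only $x=i$. These ears are the source-sink paths of a directed network in which terms are capacitated vertices. Hence, they are all met by a set $L_x$ of terms of capacity at most $\nu_x(X)$ or $\mu(ij)$, respectively.

Let $L$ be the union of the sets $L_x$. Under (F2), add the terms counted in $\rho(X)$ and $\tau(X)$. In both cases, $L$ has capacity less than $\lambda(X)$. Let $N$ be the set of nodes reachable from $X$ along intact attractive terms not in $L$. We remove $N$ from all clusters and make it a new cluster. This gains at least $\lambda(X)$ on the attractive terms contained in $X$. It remains to show that every term on which we lose is in $L$.

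An attractive term that ceases to be intact is cut by $N$, so it is in $L$. Now let $f\subseteq N$ be repulsive and not intact. It is active, as $N$ is connected by attractive terms.

- Under (F1), choose $p\in f\cap C_i$ and $q\in f\cap C_j$.
- Under (F2), we may assume $f\not\subseteq X$. Choose $p\in f\setminus X$, and $q\in f$ in another cluster than $p$.

Take shortest paths from $X$ to $p$ and to $q$ along intact attractive terms not in $L$. Together with $f$, they form one of the ears considered above. Thus $f\in L$. ∎

## 5 Combining Partial Optimality Conditions

Let $Q_0$ be the partition into singletons. For $s=1,\dots,t$, let $Q_s$ arise by contracting a set $X_s$ that is certified in $w/Q_{s-1}$, and let $\lambda_s=\lambda(X_s)$. Let $Q=Q_t$. We show that whatever Definition 2 establishes in $w/P$, for any $P$ that refines $Q$, can still be established in $w/Q$.

### 5.1 Residual Weights

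To begin with, we record how costs cancel. We maintain weights $u$ on the original terms, initially $u=w$. Step $s$ does the following.

1. The terms with $u_e>0$ that become internal form the *core* $F_s$. Their weights $u_e$ are not changed again.
2. For each term $f$ with $u_f<0$ that becomes internal, we record a *debt* $(f)$ of amount $|u_f|$ and set $u_f=0$.
3. While there are external terms $e,f$ with the same image and $u_e>0>u_f$, we record a debt $(e,f)$ of amount $m=\min\{u_e,|u_f|\}$ and move both weights toward zero by $m$.

After step $s$, external terms with the same image do not have opposite signs, and their weights sum to the weight of that image. We therefore regard packings in $w/Q_s$ as packings on the original terms, with capacities $|u_e|$.

A cycle on classes is *marked* by specifying, for its repulsive term $f$ if there is one, a node of $f$ in each of the two classes that $f$ links on the cycle.

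We *lift* a marked cycle from $Q_s$ to $Q_{s-1}$ as follows. If it avoids the new class, it is unchanged. Otherwise, choose $x\in X_s$ meeting the preceding term and $y\in X_s$ meeting the following term, by a fixed rule. For a repulsive term, the chosen class must contain the mark. Subject to this, choose $x=y$ if possible. If $x\ne y$, insert an $xy$-path drawn at random, in proportion to its amount, from a fixed packing of value $\lambda_s$ on $F_s$. In this case, the cycle *uses* $F_s$, and each $e\in F_s$ is inserted at most $u_e/\lambda_s$ times in expectation.

Lifting down to $Q_0$ gives a random cycle on $V$. It consists of the terms of the given cycle, joined by paths of core terms within the classes visited. Its repulsive step, if any, is between the marks.

A debt of step $s$ is *marked* by choosing two nodes of $f$ in distinct classes. For $(e,f)$, these are classes of $Q_s$, and $e,f$ form a marked cycle of length two. For $(f)$, they are classes of $Q_{s-1}$, and we close $f$ to a cycle by a random path in $F_s$, thus using $F_s$. We define
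$$D_s=\sum_{\text{debts}}(\text{amount})\cdot\max_{\text{markings}}\Pr[\text{the lifted cycle uses }F_s].\tag{1}$$
The *residual weights* are
$$r_e=(1-D_s/\lambda_s)\,u_e\quad\text{for }e\in F_s,\qquad r_e=u_e\quad\text{for all other terms},$$
where $u$ is taken after step $t$. We write $d_r$ for the function $d$ with respect to $r$. Note that $r$ lives on the uncontracted node set $V$, and that $r/Q=w/Q$.

Each debt sets a weight to zero, so there are at most $|E|+|T|$ debts. The lifting inside a class depends only on the two adjacent terms and their marks. Hence, the probabilities in (1), and thus $r$, are computable in polynomial time by dynamic programming.

**Lemma 9.** *We have $D_s<\lambda_s$ for all $s$. Every packing of marked admissible cycles in $w/Q$ lifts to a packing with respect to $r$.*

*Proof.* Fix such a packing and one marking for each debt. We identify a random cycle with its distribution, scaled by its amount. We show by backward induction on $s$ that the given cycles and the debts of the steps after $s$, lifted to $Q_s$, form a packing of admissible cycles in $w/Q_s$.

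Suppose this holds for $s\geq1$. Add the debts of step $s$. The loads are then within the capacities before step $s$. All repulsive terms used are active in $w/Q_{s-1}$, because $X_s$ is connected by attractive terms. Consider the cycles that use $F_s$, without the inserted paths. They form a packing of paths between distinct nodes of $X_s$.

Under (F1), step $s$ has no debt of the form $(f)$. No such path uses an attractive term containing both nodes of $X_s$, as this would be its first or last term and would have permitted $x=y$. Thus, the value of the packing is at most $\mu$.

Under (F2), the debts $(f)$ contribute $\rho(X_s)$. Every other path has length at least two. It either uses a triple counted in $\tau(X_s)$, or is, in one of its two directions, an ear with an attractive first term. Thus, the value is at most $\beta(X_s)$.

In both cases, the value is less than $\lambda_s$, so the inserted paths fit into $F_s$. This completes the induction.

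Finally, fix $s$ and choose the markings that attain the maxima in (1). Then the given cycles use $F_s$ with a total amount less than $\lambda_s-D_s$. So $D_s<\lambda_s$, and they load each $e\in F_s$ by at most $r_e$. ∎

Lemma 9 says that $r$ is large enough to carry flows. Next, we show that it is small enough to bound cuts. For $W\subseteq V$ and a term $e$, let
$$\chi(e)=[W\text{ cuts }e],$$
$$\sigma(e)=[\text{there are }I,J\in Q\text{ meeting }e\text{ with }e\cap I\subseteq W\text{ and }e\cap J\cap W=\emptyset].$$
If the image of $e$ consists of two classes $I,J$, in a fixed order, let
$$\eta(e)=\min\{[a\in W]-[b\in W]\ :\ a\in e\cap I,\ b\in e\cap J\}.$$

**Lemma 10.** *Let $\varphi=-\chi$ on the terms internal to $Q$. For each image with at least two classes, let $\varphi$ be one of the functions $0$, $-\chi$, $[e\subseteq W]$, $\sigma$, $\eta$ on the terms with that image. Then*
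$$\sum_e w_e\varphi(e)\le\sum_e r_e\varphi(e).\tag{2}$$

*Proof.* Let the *excess* of a debt be $\varphi(e)-\varphi(f)$ for $(e,f)$, and $-\varphi(f)$ for $(f)$. Then $\sum_e(w_e-u_e)\varphi(e)$ is the sum of amount times excess over all debts.

We claim that each debt has a marking for which every lifted cycle has at least as many inserted terms cut by $W$ as the excess. For $\eta$, mark the nodes of $f$ that attain the minimum. The two inserted paths lead from these marks to nodes of $e$ in the same classes, and the claim follows. For the other functions, the excess is at most 1, and we may assume that it equals 1.

- For $-\chi$, the set $W$ cuts $f$ but not $e$, if $e$ is present. Some two nodes of $f$ are both in distinct classes and separated by $W$. Mark these. Then an inserted path crosses $W$.
- For $[e\subseteq W]$ and $\sigma$, there is a class of $Q$ in which all nodes of $e$ are on one side of $W$ and some node of $f$ is on the other. Mark this node. The path inserted at it crosses $W$.

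This proves the claim. Taking expectations and applying (1) gives
$$\sum_e(w_e-u_e)\varphi(e)\le\sum_s\frac{D_s}{\lambda_s}\sum_{e\in F_s}u_e\chi(e)=\sum_e(r_e-u_e)\varphi(e).\qquad∎$$

For the rest of this section, let $P$ refine $Q$. If $W$ is a union of classes of $P$, then $\varphi(e)$ depends only on the image of $e$ under $P$, and vanishes on terms internal to $P$. So the left-hand side of (2) can be evaluated in $w/P$, while $r$ does not depend on $P$. Below, "image" and "internal" refer to $Q$.

### 5.2 Cut Conditions

**Proposition 11.** *If $S$ satisfies (C) in $w/P$, then its image $S^*$ has at least two classes and satisfies (C) in $w/Q$.*

*Proof.* Let $W\subseteq V$ be the witness. It separates one node $i$ of $S$ from the others. Let $I\in Q$ contain $i$. Let $\varphi=-\chi$ on internal terms, on attractive images, and on the images that contain $I$ and lie in $S^*$. Let $\varphi=0$ elsewhere.

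By (C), the left-hand side of (2) is positive. Hence, the terms $f$ with $r_f<0$ that are cut by $W$, meet $I$ and have their image in $S^*$ have residual capacity greater than $d_r(W)$. In particular, $|S^*|\ge2$. If one of these terms is not active, an attractive component witnesses (C).

Otherwise, mark each such $f$ by two nodes separated by $W$, one in $I$ and one in another class $J$. Let $m_J$ be the total capacity assigned to $J$ in this way. Suppose the attractive terms of $w/Q$ can simultaneously carry $m_J$ units from $I$ to each $J$. Together with the terms $f$, this gives a packing of cycles of value greater than $d_r(W)$. Each lifted cycle crosses $W$ at $f$, and hence also at an attractive term. This contradicts Lemma 9.

By the max-flow min-cut theorem, there is thus a set $U\not\ni I$ of classes with $d(U)<\sum_{J\in U}m_J$. It witnesses (C). ∎

### 5.3 Join Conditions

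**Proposition 12.** *Let $K$ be a union of classes of $Q$ that satisfies (S) in $w/Q$. Let $ij$ satisfy (J1) in the restriction of $w/P$ to $K$. If $i$ and $j$ lie in distinct classes $I,J\in Q$, then $\{I,J\}$ satisfies (F1) in $w/Q$.*

*Proof.* Let $W\subseteq K$ be the witness, with $i\subseteq W$. Let $\varphi=-\chi$ on internal terms, and $\varphi=0$ on external terms not contained in $K$. For any other image $A$, let
$$\varphi=\begin{cases}\sigma&\text{if $A$ is not attractive,}\\ \eta&\text{if $A=\{I,J\}$ is attractive,}\\ 0&\text{if $A\supsetneq\{I,J\}$ is attractive,}\\ -\chi&\text{otherwise.}\end{cases}$$
In $w/P$, we have $|\varphi|\le\chi$ and $\varphi(ij)=1$. Moreover, $\varphi\ge0$ on the triples that contain $i$ and $j$, and $\varphi=0$ on the terms not contained in $K$. By (J1), the left-hand side of (2) is positive.

On the right-hand side, only terms with $\varphi=\eta=1$ can contribute positively. Thus, $IJ$ is attractive, and the residual capacity of these terms exceeds $\sum|r_e\varphi(e)|$, summed over the terms whose image is not $\{I,J\}$.

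Suppose $\mu(IJ)\ge w_{IJ}$. Close a packing of ears of value $w_{IJ}$ so as to saturate the terms with the image $\{I,J\}$. All terms used lie in $K$. Mark each repulsive term with $\sigma=0$ by two nodes on the same side of $W$, and lift. A lifted cycle through a term with $\eta=1$ crosses $W$ there. So it crosses $W$ again, at a term with another image and $|\varphi|=1$. This contradicts Lemma 9. ∎

For a class $v\in Q$, a *$v$-cut* is a subset of $V$ that splits no class other than $v$.

**Proposition 13.** *Let $X'$ satisfy (J2) in $w/P$, let $Y\subseteq V$ be its union, and let the image $X$ of $Y$ have at least two classes. Then:*

*(a) $X$ satisfies (F2) in $w/Q$.*

*(b) For each $x\in X$, there is an $x$-cut $S_x$ disjoint from the classes in $X-x$, such that these sets cover all classes outside $X$ and $\sum_x d_r(S_x)<6\lambda(X)$.*

*Proof.* Let $\emptyset\ne U\subsetneq X$ and $W=Y$. For external terms whose image lies in $X$ and is repulsive or cut by $U$, let $\varphi(e)=[e\subseteq Y]$. For internal terms and all other attractive images, let $\varphi=-\chi$. Elsewhere, let $\varphi=0$. The left-hand side of (2) is at least $\lambda(X')-\rho(X')-d(X')>0$. Therefore,
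$$g(U)>\rho_Y+d_r(Y)-h(U).\tag{3}$$
Here and below, we use the following residual capacities:

- $g(U)$, of the attractive terms contained in $Y$ whose image is cut by $U$;
- $h(U)$, of the attractive terms cut by $Y$ whose image lies in $X$ and is cut by $U$;
- $\rho_Y$, of the repulsive terms contained in $Y$;
- $b_x$, of the terms internal to the class $x$ and cut by $Y$;
- $o$, of the attractive terms that meet both $Y$ and a class outside $X$.

Let $g=\min_U g(U)$. Choosing $U$ to attain $\lambda(X)$ and $g$, respectively, we obtain from (3) that
$$d_r(Y)<\lambda(X),\qquad \rho_Y+o+\sum_{x\in X}b_x<g\le\lambda(X).\tag{4}$$

*Claim.* Let $x\in X$. Consider a packing in $w/Q$ of marked admissible paths from $x$ to $X-x$ that have no inner node in $X$ and use no attractive term contained in $Y$. Suppose the first term of each path is disjoint from $Y$, or is repulsive with its mark in $x\setminus Y$. Then the value of the packing is at most $b_x$.

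Otherwise, by (4), we can scale its value into $(b_x,g]$. We close the paths along attractive terms contained in $Y$, and lift. Inside the class $x$, each lifted cycle passes from $Y$ to its complement. This contradicts Lemma 9 and proves the claim.

(a) We split $\beta(X)$ into three portions, using an optimal packing for each $\nu_x(X)$.

Firstly, the repulsive terms contained in $Y$ contribute $\rho_Y$.

Secondly, consider the triples counted in $\tau(X)$ that meet $Y$, and the ears whose first term meets $Y$. They contribute at most $o$ together, as the first term of such an $x$-ear meets no class of $X$ other than $x$.

Thirdly, assign each remaining repulsive term to a class in which it has a node outside $Y$, and mark this node. Assign each remaining triple to one of its classes in $X$. Regard both as paths of length one. For each $x$, the terms assigned to $x$ are not used by the remaining $x$-ears. Together with these ears, they form a packing as in the claim, of value at most $b_x$.

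By (4), it follows that $\beta(X)<\lambda(X)$.

(b) Let $O$ be the set of external terms with $r_e>0$ that are disjoint from $Y$. By the claim, terms of capacity at most $b_x$ separate $x$ from $X-x$ in $O$. Let $L$ be the union of these separators. Its capacity is at most $d_r(Y)$.

Each component of $O\setminus L$ on the classes of $Q$ contains at most one class of $X$. Assign it to that class, or to an arbitrary class of $X$ if there is none. Let $S_x$ be the union of the classes assigned to $x$, minus $Y$. These sets partition $V\setminus Y$. A term with $r_e>0$ that is cut by one of them is in $L$ or is cut by $Y$, and it is cut by at most three of them. Hence $\sum_x d_r(S_x)\le6\,d_r(Y)<6\lambda(X)$. ∎

## 6 Deciding Partial Optimality Efficiently

If (J2) is applied only to sets of bounded size, then by Propositions 12 and 13 it suffices to test all sets of bounded size. In general, we need a polynomial list of candidates. The difficulty is that the set $X$ in Proposition 13 can have an arbitrarily heavy boundary in $w/Q$. We look for it in the residual instance, expanding one class at a time.

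A triple is cut precisely when two of its three pairs are cut, as exploited by Stein et al. (2023). Thus, $d_r$ restricted to $v$-cuts is the cut function of a graph $G_v$, whose nodes are the elements of $v$ and the classes other than $v$.

Fix $\theta>0$, and call a $v$-cut $Z$ *light* if $d_r(Z)<\theta$. Two classes other than $v$ are in the same *$v$-group* if no light $v$-cut separates them. A set $X$ of classes is *robust* if, for every $v\in Q$, the set $X-v$ lies within one $v$-group.

**Lemma 14.** *Let $X$ satisfy (F2) in $w/Q$, and let $\theta\le\lambda(X)/8$. Then some robust set $X^*$ satisfies (F2), where either $X^*=X$, or $X^*=(X\cap B)+v$ for some $v\in X$ and some $v$-group $B$.*

*Proof.* Let $\lambda=\lambda(X)$, and assume that $X$ is not robust. We begin with three observations.

(i) Let $v\in X$, let $Z$ be a light $v$-cut, and let $A\neq\emptyset$ be the set of classes of $X-v$ inside $Z$. Then $\lambda(A+v)>\lambda-\theta$. Indeed, any bipartition of $A+v$ has a side $U\subseteq A$. The attractive terms in $X$ that are cut by $U$ and not contained in $A+v$ are cut by $Z$.

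(ii) A set $X'$ with $\lambda(X')\ge\theta$ lies within one $v$-group for every $v\notin X'$.

(iii) Call $(v,A,Z)$ as in (i) a *leaf* if $A$ lies within one $v$-group $B$. In this case, $A=X\cap B$. If $X-v$ meets two $v$-groups, there are two leaves at $v$ with disjoint sets $A$. To see this, take a cut tree of $G_v$ (Gomory and Hu, 1961) and contract its edges of weight at least $\theta$. The smallest subtree containing $X-v$ has at least two end nodes. The fundamental cuts of their edges give the leaves.

Next, we make these leaves robust. Let $(v,A,Z)$ be a leaf such that $A+v$ is not robust. By (i) and (ii), this is due to some $v'\in A$. By (iii), there is a leaf $(v',A',Z')$ with $v\notin A'$. The set $X\setminus A$ contains $v$ and not $v'$. It lies within one $v'$-group: it is either $\{v\}$, or we apply (i) to the complement of $Z$ and then (ii). Thus $A'\subseteq A-v'$, and repeating this descent terminates.

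Descending from two disjoint leaves, we obtain leaves $(v_l,A_l,Z_l)$ for $l=1,2$ such that the sets $X_l=A_l+v_l$ are robust and $A_1\cap X_2=A_2\cap X_1=\emptyset$. We show that one of them satisfies (F2).

Clearly, $\rho(X_1)+\rho(X_2)\le\rho(X)$. Let $\tau_l$ be the contribution to $\tau(X)$ of the triples with two classes in $X_l$, so that $\tau_1+\tau_2\le\tau(X)$.

For $x\in A_l$, truncate each $x$-ear of $X_l$ at its first node in $X-x$. This gives an $x$-ear of $X$, unless the ear uses an attractive term containing $x$ and a class of $X\setminus X_l$. Such a term is cut by $Z_l$ and has $x$ as its only class in $X_l$. Likewise, a triple counted in $\tau(X_l)$ but not in $\tau_l$ is cut by $Z_l$. No term is charged twice, so
$$\tau(X_l)+\sum_{x\in A_l}\nu_x(X_l)\le\tau_l+\sum_{x\in A_l}\nu_x(X)+\theta.\tag{5}$$

It remains to treat $v_l$. Let $m_l=\min\{\nu_{v_l}(X_l),\lambda(X_l)\}$. Take a packing of value $m_l$ of the ears counted by $\nu_{v_l}(X_l)$, close it within $X_l$, mark it arbitrarily, and lift it. Discard the cycles that use an attractive term cut by $Z_l$ or, if $v_1=v_2$, by $Z_{3-l}$. By Lemma 9, this loses at most $2\theta$.

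A remaining cycle visits $Z_l$ and can cross it only in its one repulsive step. As no cycle crosses a cut exactly once, its nodes and its attractive terms lie in $Z_l$. So its ear is a $v_l$-ear of $X$.

If $v_1=v_2$, the same argument confines the cycle to $Z_l\setminus Z_{3-l}$. The two remaining packings then share no attractive term. They share no repulsive term either, since such a term would have two nodes in each of two disjoint sets. In either case,
$$m_1+m_2\le\sum_{v\in\{v_1,v_2\}}\nu_v(X)+4\theta.\tag{6}$$

Let $\beta_l$ be $\beta(X_l)$ with $\nu_{v_l}(X_l)$ replaced by $m_l$. By (5) and (6), we have $\beta_1+\beta_2\le\beta(X)+6\theta$. Hence, for some $l$,
$$\beta_l<\lambda/2+3\theta\le\lambda-\theta<\lambda(X_l).$$
In particular, $m_l<\lambda(X_l)$, so $\beta_l=\beta(X_l)$. Thus, $X_l$ satisfies (F2). ∎

We define a *candidate* by the following choices. Let $M$ be the number of terms.

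1. Choose $\theta=2^k a/8$, where $a$ is the capacity of an attractive term of $w/Q$ and $k$ is an integer with $0\le k\le\log_2M$.
2. Choose distinct classes $p,q$. For $v\ne p$, let $B_v$ be the $v$-group of $p$. Let $B_p$ be the $p$-group of $q$.
3. For at most 96 classes $v$, choose a $v$-cut $Z_v$ with $d_r(Z_v)\le96\theta$. For all other classes, let $Z_v=\emptyset$.

The candidate is the set
$$\bigcap_{v\in Q}\Big(\{v\}\cup\{x\in B_v: x\not\subseteq Z_v\}\Big).\tag{7}$$

**Proposition 15.** *The candidates can be listed in polynomial time. Under the hypotheses of Proposition 13, some candidate satisfies (F2).*

*Proof.* Only the subset of $B_v$ that lies inside $Z_v$ matters. We count these subsets by two known results.

- In an Eulerian multigraph, any node can be split off completely while preserving the edge connectivities between the other nodes (Lovász, 1976; Mader, 1978).
- For fixed $\alpha$, a connected graph on $n$ nodes has $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum (Karger and Stein, 1996).

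For the purpose of counting, scale the capacities of $G_v$ to even integers, split off all nodes outside $B_v$, and scale back. Splitting off increases no cut, and all cuts of the resulting graph have capacity at least $\theta$. So there are polynomially many subsets. We list them by deciding membership one class at a time, pruning each branch by a minimum cut computation in $G_v$.

Now let $X$ and $S_x$ be as in Proposition 13. As $\lambda(X)$ is a sum of at most $M$ capacities, one choice of $\theta$ satisfies $\lambda(X)/16<\theta\le\lambda(X)/8$. Let $X^*$ be as in Lemma 14, and choose $p,q\in X^*$. Let $Z_v=S_v$ for those $v\in X$ for which $S_v$ is not light. This choice is permitted, because $\sum_v d_r(S_v)<96\theta$.

We show that (7) equals $X^*$. It contains $X^*$, since $X^*$ is robust and $S_v$ is disjoint from the classes in $X-v$. It contains no class of $X\setminus X^*$, by the form of $X^*$ in Lemma 14. Finally, a class $x\notin X$ lies in some $S_v$. Either $Z_v=S_v$, or $S_v$ is light and separates $x$ from $X^*-v$, so that $x\notin B_v$. In both cases, $x$ is excluded. ∎

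**Proof of Theorem 4.** The algorithm starts from singletons. In each round, it computes $r$, tests (F1) for all pairs and (F2) for all candidates, and contracts any one certified set it finds. It stops if there is none. There are at most $|V|$ rounds, each taking polynomial time. Property (a) follows from Proposition 8, by induction.

We prove (b) for the final $Q$ by induction along a schedule. Every part $K$ satisfies $d(K)=0$ in the entire instance $w/P$. This is true when $K$ is created and is preserved by contractions within parts. In particular, witnesses of (C) and (J2) within a part are witnesses in $w/P$.

Suppose that $P$ refines $Q$ and that a split creates the part $K$. Take any optimal partition. By (a), it splits no class of $P$. Cutting it along $K$ therefore gives another optimal partition. By (a) again, $K$ is a union of classes of $Q$. It follows that $d(K)=0$ in $w/Q$.

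Suppose that a join would merge nodes from distinct classes of $Q$. By Proposition 12 or 15, the algorithm would not have stopped. So $P$ continues to refine $Q$. The statement about (C) is Proposition 11. ∎

## 7 Hardness of Choosing an Order

**Proof of Theorem 5.** We reduce from the question whether a graph $\Gamma$ on $\{1,\dots,n\}$, $n\ge3$, has an independent set of size $k$, where $1\le k\le n$. Let
$$\gamma=1-\frac1n,\qquad\Lambda=n-\frac{k-1/2}{n},\qquad N\ge5n.$$
We construct the following instance.

- The *center* is a complete bipartite graph $K_{N,N}$ with weights $\Lambda/N<\gamma/3$. One of its sides contains nodes $p_1,\dots,p_n$.
- Each $p_l$ is linked to a new node $q_l$ with weight 1.
- Each $q_l$ is linked to three new *outer* nodes with weight $\gamma/3$. These three are linked to each other with weight $-\gamma/4$.
- For each edge $lm$ of $\Gamma$, the edge $q_lq_m$ has weight $-1/n$.

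There are $N^2$ edges in the center and at most $3n^2$ others. We choose $N$, polynomial in $n$, such that $3n^2\le\min\{\varepsilon|E|,|E|^\varepsilon\}$. It suffices to show that the center can be contracted if the independent set exists, and that otherwise no edge of the center is ever fixed.

Let $X_I$ consist of the center and the nodes $q_l$ with $l\in I$. If $I$ spans $e(I)$ edges of $\Gamma$, then
$$\rho(X_I)+d(X_I)=n-\frac{|I|-e(I)}n.\tag{8}$$

Suppose $I$ is independent and $|I|=k$. Each edge $p_lq_l$ satisfies (J1), witnessed by $q_l$ and its outer nodes. Contract precisely those with $l\in I$. Then $\lambda(X_I)=\Lambda$ and $\rho(X_I)=0$. By (8), condition (J2) contracts the center.

Now suppose there is no such set. We show by induction that only edges $p_lq_l$ are ever contracted, even if equality is admitted. Such contractions create no parallel edges and keep the attractive graph connected. Thus, there is no split, and no attractive edge satisfies (C).

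Condition (J1) fails for edges that are not attractive. It fails for an edge of the center, as any cut containing it contains $N-1$ others. It fails for an edge from $q_l$ to an outer node, as two other disjoint paths between its ends carry $\gamma/2>\gamma/3$.

For (J2), the right-hand side is always positive, so $X$ must be connected by attractive edges. If $X$ contains an outer node, then $\lambda(X)\le\gamma/3$, while each of the two associated outer nodes contributes at least $\gamma/4$ to $\rho(X)+d(X)$. So $X$ contains no outer node, and three cases remain.

- If $X$ has at most one node of the center, it is some $\{p_l,q_l\}$.
- If it has at least two nodes of the center but not all, then $d(X)\ge\Lambda$. One of these nodes has a neighbor in the center outside $X$. Cutting off this node, with its $q_l$ if present, shows $\lambda(X)<\Lambda$.
- If $X=X_I$, then $\lambda(X)\le\Lambda$. The set $I$ contains an independent set of size at least $|I|-e(I)$, so $|I|-e(I)\le k-1$. Hence (8) exceeds $\Lambda$.

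Finally, each of the three triangle conditions requires a triangle $S$ whose attractive capacity is at least $d(S)$, or at least the total repulsive capacity of the instance. Both are positive, and the latter exceeds $2\gamma/3$. No triangle contains an edge $p_lq_l$ or three attractive edges, so the attractive capacity of a triangle is at most $2\gamma/3$. A triangle with an attractive edge has $d(S)\ge1$. Thus, none of these conditions applies. ∎

In this construction, after contracting all edges $p_lq_l$, the center has $\beta=|E(\Gamma)|/n<\Lambda$. It thus satisfies (F2) for every $\Gamma$, including those for which no schedule fixes any of its edges. This also explains why Theorems 4 and 5 are compatible: the algorithm may fix more than any order does, and so does not reveal what the best order achieves.

## 8 Conclusion

Choosing the best order of edge joins and subset joins is NP-hard, but matching all orders at once is possible in polynomial time. The reason is that a witness destroyed by contraction survives as a bound on flows, and the subset it certified leaves a small cut in the residual instance.

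Two questions remain open. Firstly, we do not know whether Theorem 4 extends to the triangle conditions, which can join two nodes with the help of a third node that is not joined. Secondly, the list of candidates is far too long for practical use, and we have not conducted experiments. Conditions (F1) and (F2) themselves require only linear flow programs and can be applied to subsets proposed by any heuristic.
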